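# Exponentially Long Stalls of the Grid Restrained Nelder-Mead Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grid restrained Nelder-Mead algorithm of Bűrmen, Puhan, and Tuma rounds every trial point to the nearest point of a grid. Its convergence rests on the fact that only finitely many steps can be taken on one grid. We ask how many steps can pass before the best vertex improves. For the standard reflection coefficient and every $n\ge 36$, a linear cost function and a nondegenerate initial simplex in $\mathbb Z^n$ are constructed for which at least $2^{\lfloor n/36\rfloor}$ consecutive reflections are accepted without such an improvement. Without rounding, at most $2n^2$ are possible on a linear function. For a suitable grid and initial simplex the same stall occurs on every continuously differentiable function with compact level sets. In high dimension, with a smaller constant in the exponent, the simplex can be kept arbitrarily close to orthogonal. For linear functions, the spread of vertex values that excludes long stalls is determined up to a constant factor, and deciding whether a stall lasts a given number of iterations, written in binary, is shown to be PSPACE-complete.

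**Keywords:** Nelder-Mead algorithm, direct search, grid, rounding, worst-case complexity

## 1. Introduction

We consider the minimization of a cost function (CF) $f:\mathbb R^n\to\mathbb R$ by the Nelder-Mead (NM) algorithm [11]. The algorithm can converge to a nonstationary point of a smooth strictly convex CF [10]. The convergent variants of Tseng [14] and of Price, Coope, and Byatt [12] prevent this by demanding sufficient descent. Bűrmen, Puhan, and Tuma [3] retained simple descent and, building on [5, 13], rounded the trial points to a grid instead. We refer to their method as GRNMA. Rounded NM steps were later used within mesh adaptive direct search [1].

Sufficient descent also yields complexity bounds [15]. For simplex methods, Cao, Hu, and Wang [4] proved that a method with regular simplices and sufficient descent finds a gradient of norm at most $\epsilon$ in $O(n^3/\epsilon^2)$ iterations, provided the CF is bounded below and has a Lipschitz gradient. For GRNMA, Lemma 3.1 of [3] shows that the work on one grid is finite, because a compact set contains finitely many grid points. That count is exponential in $n$, but it uses nothing about the geometry of NM steps. One would expect a much better bound when the simplex is well shaped and the CF is nearly linear across it. We show that no subexponential bound exists even then, and that the rounding itself is the cause. We know of no earlier study of this question.

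Let the vertices be ordered so that their CF values satisfy $f^1\le\dots\le f^{n+1}$, and let $x^{cb}=\frac1n\sum_{i=1}^n x^i$. The grid with origin $z$ and spacings $\Delta_1,\dots,\Delta_n>0$ consists of the points $z+\sum_j N_j\Delta_je^j$ with $N_j\in\mathbb Z$. The operator $\mathcal R$ maps a point to a nearest grid point. Throughout, the reflection coefficient is 1, as in the implementation in [3], and all arithmetic other than $\mathcal R$ is exact.

**Algorithm 1.** One iteration of the NM phase of GRNMA.

1. Order the simplex. Compute $x^r=\mathcal R(2x^{cb}-x^{n+1})$ and $f^r=f(x^r)$.
2. If $f^r<f^1$, replace $x^{n+1}$ by the better of $x^r$ and a rounded expansion point.
3. If $f^1\le f^r<f^n$, replace $x^{n+1}$ by $x^r$.
4. If $f^r\ge f^n$, examine a rounded contraction point. Accept it if its value is below $f^n$, and otherwise end the phase.

GRNMA starts with this phase. It tests the shape of the simplex, reshapes it, refines the grid, and checks its stopping condition only after the phase has ended.

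We call an iteration *idle* if the nearest grid point in step 1 is unique and

$$f^1<f^r<f^n<f^{n+1}. \tag{1.1}$$

A *stall* is a sequence of consecutive idle iterations. During a stall the best vertex stays fixed. Tie-breaking rules and the remaining parameters of GRNMA play no role in it.

Our results have counterparts for the simplex method of linear programming: the exponential examples of Klee and Minty [9] and the PSPACE-completeness theorem of Fearnley and Savani [6]. Making an algorithm simulate a binary counter is a familiar device, see e.g. [7]. The use of rounded affine functions as logic gates, and the reduction from a Boolean program run in a loop, appear in the work of Baier et al. [2] on rounded linear dynamical systems. There the matrix of the system is chosen to suit the reduction. Here the update is prescribed, and only the initial simplex and one gradient can be chosen.

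Section 2 introduces a combinatorial model of rounded reflections and shows how to realize it. Section 3 constructs exponentially long stalls. Section 4 gives a condition that excludes them on linear functions. Section 5 treats the complexity of predicting a stall, and Section 6 discusses the scope of the results.

**Notation.** Superscripts label vectors and subscripts denote their components. The unit vectors are $e^j$, and $\mathbf 1$ is the vector of ones. The Euclidean and spectral norms are both written $\|\cdot\|$. A linear CF is written $f(x)=-w^Tx$. For such a CF we put

$$\Gamma=f^{n+1}-f^1\ \text{ in the initial simplex},\qquad \varepsilon=\tfrac12\sum_j|w_j|\Delta_j. \tag{1.2}$$

Rounding a point changes its CF value by at most $\varepsilon$.

## 2. Schedules and their realization on a grid

Give each vertex a label, and let a new vertex inherit the label of the one it replaces. On the grid $\mathbb Z^n$, if all vertices are grid points and no rounding tie occurs, the reflection of vertex $a$ is

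$$x^a\ \leftarrow\ \mathcal R\Big(\frac2n\sum_{b\ne a}x^b\Big)-x^a. \tag{2.1}$$

In our constructions most vertices never move. Each of the others jumps back and forth between two small regions. The rounded sum in (2.1) tells the moving vertex in which regions the others lie. The following definition describes this mechanism.

**Definition 2.1.** A *schedule* has a set $\mathcal A$ of $m$ labels and a word $a_1a_2\cdots a_t$ over $\mathcal A$ in which adjacent letters differ. We say that $a_i$ *moves* at step $i$. The *parity* $\sigma(a)\in\{0,1\}$ is the number of moves that $a$ has made so far, modulo 2. The *view* at a step is the vector of parities with the entry of the moving label replaced by $1/2$.

The schedule also has $\nu$ affine functions $\phi_j:\mathbb R^{\mathcal A}\to\mathbb R$, called *signals*, with real *weights* $w_j$. Each label $a$ carries *registers* $\xi_{a,1},\dots,\xi_{a,\nu}$ and a *due time* $\tau_a$, all with given initial values. For some *margin* $\mu\in(0,1/2]$ the following must hold.

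- **(S1)** At every step the value of $\phi_j$ at the view is within $1/2-\mu$ of an integer $\theta_j$, called the *reading* of $\phi_j$.
- **(S2)** When $a$ moves, $\xi_{a,j}$ is replaced by $\theta_j-\xi_{a,j}$. All registers always lie in $\{0,1\}$.
- **(S3)** When $a$ moves, $\tau_a$ is replaced by $\sum_jw_j\theta_j-\tau_a$. Before every step the moving label has a strictly smaller due time than every other label.

Write $\phi_j=\alpha_j+\sum_a\alpha_{j,a}(\sigma(a)-\frac12)$. For a given dimension $n$, let $A_{j,a}$ be an integer nearest to $n\alpha_{j,a}/4$, and let $S_j$ be an integer nearest to $(n\alpha_j-m+1)/2$.

**Lemma 2.2.** *Let a schedule be given and let $n\ge 2m/\mu$. Suppose that $n+1-m$ points of $\mathbb Z^n$, called resting vertices, have sum $s$, and that nonzero vectors $d^0$ and $d^a$ ($a\in\mathcal A$) in $\mathbb Z^n$ satisfy the following requirements.*

1. *The supports of $d^0$ and the $d^a$ are pairwise disjoint subsets of $\{\nu+1,\dots,n\}$.*
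2. *$s_j=S_j$ for $j\le\nu$, and $|s_j|+\max_{a\in\mathcal A}|d^a_j|<n/4$ for $j>\nu$.*
3. *$v^Td^0>0$ for every resting vertex $v$.*

*Complete the simplex with the vertices*

$$x^a=\sum_{j\le\nu}\xi_{a,j}e^j+(2\sigma(a)-1)\Big(d^a+\sum_{j\le\nu}A_{j,a}e^j\Big),\qquad a\in\mathcal A. \tag{2.2}$$

*Then there is a vector $\bar w$ such that, for all sufficiently large $M$, Algorithm 1 on the grid $\mathbb Z^n$ with $f(x)=-(\bar w+Md^0)^Tx$ behaves as follows. Before iteration $i\le t$ the simplex consists of the resting vertices and the points (2.2), taken before step $i$. The worst vertex is $x^{a_i}$, and $-f^{n+1}$ and $-f^r$ are the old and new due times of $a_i$. The first $t-1$ iterations are idle.*

**Proof:** Put $\bar w=\sum_{j\le\nu}w_je^j+\sum_a\gamma_ad^a$. By requirement 1, $f(x^a)$ depends neither on $M$ nor on $\gamma_b$ for $b\ne a$, and it depends on $\gamma_a$ with a nonzero coefficient. Choose $\gamma_a$ so that initially $f(x^a)=-\tau_a$. By requirement 3, a resting vertex has $-f(v)\ge M+\bar w^Tv$. Take $M$ so large that these numbers exceed all due times that occur.

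Assume that (2.2) and $f(x^a)=-\tau_a$ hold for all labels before step $i$, and let $a=a_i$. By (S3), $x^a$ is the unique worst vertex. For $j\le\nu$, the difference between $\frac2n\sum_{b\ne a}x^b_j$, summed over all other vertices, and the value of $\phi_j$ at the view is

$$\frac2n\Big[S_j-\frac{n\alpha_j-m+1}{2}+\sum_{b\in\mathcal A\setminus\{a\}}\Big(\xi_{b,j}-\frac12+(2\sigma(b)-1)\Big(A_{j,b}-\frac{n\alpha_{j,b}}4\Big)\Big)\Big].$$

By (S2) its absolute value is at most $\frac2n(\frac12+m-1)<\mu$. By (S1) this component of the sum in (2.1) rounds to $\theta_j$, without a tie. By requirement 2 the components with $j>\nu$ are smaller than $1/2$ in absolute value and round to 0. Hence

$$x^r=\sum_{j\le\nu}\theta_je^j-x^a.$$

This is (2.2) with the updated parity and registers, and $-f^r=\sum_jw_j\theta_j-\tau_a$ is the updated due time.

The resting vertices give $f^1<f^r$. If $i<t$, then $a_{i+1}\ne a$, and (S3) at step $i+1$ gives $f^r<f(x^{a_{i+1}})\le f^n$. So iteration $i$ is idle and the induction continues. □

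An exact reflection would carry the moving vertex forward along $d^0$, which is a direction of steep descent. In each coordinate this advance is less than half a grid spacing, and rounding removes it.

**Lemma 2.3.** *If $n\ge2m/\mu$, $n>4(\nu+3)$, and all $S_j$ are nonzero, then the requirements of Lemma 2.2 can be met in such a way that all the simplices are nondegenerate.*

**Proof:** The assumptions imply $n>\nu+m$. Let the $d^a$ be $e^{\nu+1},\dots,e^{\nu+m}$, and let $d^0=\sum_{j>\nu+m}e^j$. As resting vertices take

$$e^j\ \ (j>\nu+m),\qquad 2e^n,\qquad e^n+S_je^j\ \ (j\le\nu).$$

There are $n+1-m$ of them. For $j>\nu$ we have $|s_j|+\max_a|d_j^a|\le\nu+3$, so all three requirements hold. The affine hull of the resting vertices is the subspace on which coordinates $\nu+1,\dots,\nu+m$ vanish. In these coordinates $x^a$ equals $\pm d^a$, so the simplex is nondegenerate. □

## 3. Exponentially long stalls

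The next lemma constructs a binary counter. Labels $p_l$ and $q_l$ store digit $l$. A change of this digit is opened by $p_l$ and closed by $q_l$, and the labels that move in between record the change. Labels $u_l$ correct the due times while the changes are being closed.

**Lemma 3.1.** *For every $k\ge1$ there is a schedule with $3k$ labels, $2k$ signals, margin $1/6$, and length at least $4(2^k-1)$.*

**Proof:** The labels of *level* $l$ are $p_l,q_l,u_l$, where $0\le l<k$. The word consists of rounds $T=1,\dots,2^k-1$. If $2^\kappa$ is the largest power of two dividing $T$, round $T$ is

$$p_\kappa\cdots p_1p_0\quad u_0q_0\,u_1q_1\cdots u_\kappa q_\kappa\quad u_\kappa\cdots u_1u_0. \tag{3.1}$$

Adjacent letters differ, and level $l$ takes part exactly when $2^l$ divides $T$. For $0\le i<k$ there are two signals, both of weight $2^i$:

$$D_i=\tfrac13+\tfrac23\big(\sigma(p_i)+\sigma(q_i)\big),\qquad U_i=\tfrac23\sigma(u_i).$$

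Their values at views are multiples of $1/3$, so (S1) holds with $\mu=1/6$. The reading of $D_i$ is 0 if the entries of $p_i$ and $q_i$ in the view are both 0, it is 2 if both are 1, and it is 1 otherwise. The reading of $U_i$ is 1 if the entry of $u_i$ is 1, and 0 otherwise.

Let $T_i$ and $T'_i$ be the binary digits of $T$ and $T-1$. Exactly the digits $0,\dots,\kappa$ differ. By induction, round $T$ starts with $\sigma(p_i)=\sigma(q_i)=T_i'$ and $\sigma(u_i)=0$. The readings in Table 1 now follow from (3.1). The weighted sums use $\sum_{i\ge l}2^iT_i=T$ and $\sum_{i\ge l}2^iT'_i=T-2^l$.

*Table 1.* The moves of level $l\le\kappa$ in round $T$.

| Move | $D_i$, $i\ge l$ | $D_i$, $i<l$ | $U_i$ reads 1 for | $\sum_jw_j\theta_j$ | Time |
|---|---|---|---|---|---|
| $p_l$ | $T_i+T_i'$ | 2 | no $i$ | $2T+2^l-2$ | $T-1+(-1)^{T/2^l}c_l$ |
| first $u_l$ | $T_i+T_i'$ | 0 | $i<l$ | $2T-1$ | $T-\frac12-b_l$ |
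| $q_l$ | $T_i+T_i'$ | 0 | $i\le l$ | $2T+2^l-1$ | $T-\frac12-(-1)^{T/2^l}c_l$ |
| second $u_l$ | $2T_i$ | 0 | $i<l$ | $2T+2^l-1$ | $T-\frac12+b_l$ |

To verify (S2), consider a label of level $l$.

- For $i\ge l$, start its $D_i$ register at 0. A reading $T_i+T_i'$ changes the register from $T_i'$ to $T_i$, and a reading $2T_i$ leaves it at $T_i$. Digit $i$ does not change in rounds that omit level $l$. So the register equals $T_i$ after every round $T$.
- For $i<l$, start the $D_i$ register at 1 for $p_l$ and at 0 for $q_l$ and $u_l$. It never changes.
- Start the $U_i$ register at 0. The label reads the same value of $U_i$ at all its moves, so the register stays at 0 or alternates between 0 and 1.

To verify (S3), put $b_l=(2k-2l)/(16k)$ and $c_l=(2k-2l-1)/(16k)$, so that

$$\tfrac18=b_0>c_0>b_1>c_1>\dots>c_{k-1}>0.$$

Assign to each move the time in the last column of Table 1. The sign $(-1)^{T/2^l}$ is negative for $l=\kappa$ and positive for $l<\kappa$. The first group of moves in (3.1) therefore has the offsets $-c_\kappa,c_{\kappa-1},\dots,c_0$ from $T-1$. The remaining moves have the offsets

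$$-b_0,\,-c_0,\,\dots,\,-b_{\kappa-1},\,-c_{\kappa-1},\,-b_\kappa,\,c_\kappa,\,b_\kappa,\,\dots,\,b_0$$

from $T-\frac12$. Thus the times increase strictly along the whole word. We also give every label a fictitious further move, at the time that Table 1 assigns to its first move for $T=2^k$. These times exceed all the others.

In each row of Table 1 the weighted sum equals the time of the move plus the time of the next move of the same label. For the first $u_l$ the next move is the second $u_l$. In the other rows it belongs to round $T+2^l$, where the sign $(-1)^{T/2^l}$ is reversed. Let the initial due time of each label be the time of its first move. By induction its due time is always the time of its next move, and (S3) follows. □

**Theorem 3.2.** *For every $n\ge36$ there are a linear CF and a nondegenerate initial simplex in $\mathbb Z^n$ for which GRNMA on the grid $\mathbb Z^n$ begins with a stall of at least $2^{\lfloor n/36\rfloor}$ iterations.*

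**Proof:** Use Lemma 3.1 with $k=\lfloor n/36\rfloor$. Then $n\ge36k=2m/\mu$ and $n>4(2k+3)$. Since $\alpha_j\in\{1,\frac13\}$, all $S_j$ are positive. Lemmas 2.2 and 2.3 give at least $4(2^k-1)-1\ge2^k$ idle iterations. □

The simplex of Lemma 2.3 has sides of very different lengths. A reshape in GRNMA uses orthogonal sides of length at least $\lambda n^{1/2}\|\Delta\|/2$, which is $\lambda n/2$ on $\mathbb Z^n$. The convergence theorem of [3] requires $\lambda>1$, and the implementation uses $\lambda=2$. The next theorem shows that exponential stalls also occur with nearly orthogonal sides of this length, for any fixed $\lambda$.

**Theorem 3.3.** *Let $\rho\ge2$ be a power of two and suppose that $k=\lfloor n/(1024\rho^2)\rfloor\ge2$. There are a linear CF and an initial simplex in $\mathbb Z^n$ with the following properties.*

1. *GRNMA on the grid $\mathbb Z^n$ begins with $2^k$ idle iterations.*
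2. *During these iterations, the matrix of side vectors at one fixed vertex has all its singular values in $[(\rho-1)n,(\rho+1)n]$.*
3. *$\Gamma\ge n\varepsilon/9$.*

**Proof:** Use the schedule of Lemma 3.1, with $m=3k$ and $\nu=2k$. Put $L=16\rho$, $h=\lfloor n/16\rfloor$, and $R=hL$. Let $H$ be the Kronecker product of $\log_2L$ copies of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. It is symmetric, has order $L^2$ and entries $\pm1$, and satisfies $H^2=L^2I$ and $H\mathbf 1=L\mathbf 1$.

Since $k\ge2$, we have $\nu+(m+1)L^2\le1024\rho^2k\le n$. Let $F$ be the $n\times n$ block diagonal matrix whose blocks are $RI$ of order $\nu$, then $m+1$ copies of $hH$, and finally $RI$ on the remaining coordinates. Then $F$ is symmetric, $F^2=R^2I$, and $F\mathbf 1=R\mathbf 1$. From each of the $m+1$ middle blocks select one column of $F$. Call the selected columns $d^a$ ($a\in\mathcal A$) and $-d^0$.

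Put $v=-\rho\mathbf 1$ and $E=R-(n+1-m)\rho$. The resting vertices are

- $v$ and $v+d^0$,
- $v+Fe^j+(S_j-E)e^j$ for $j\le\nu$,
- $v+Fe^j$ for every unselected column with $j>\nu$.

Their sum is

$$s=E\mathbf 1+\sum_{j\le\nu}(S_j-E)e^j-\sum_{a\in\mathcal A}d^a+2d^0.$$

Here $|E|\le\rho(m+16)\le11\rho k<n/128$. Thus $s_j=S_j$ for $j\le\nu$, and $|s_j|+\max_a|d^a_j|\le|E|+2h<n/4$ for $j>\nu$. The scalar product of $d^0$ with $v+d^0$ is $\rho R+R^2$, and with every other resting vertex it is $\rho R$. Lemma 2.2 applies and gives property 1.

Up to the order and signs of its columns, the matrix of side vectors at $v$ is $F+P$. The matrix $P$ is a sum of four parts.

- The diagonal entries $S_j-E$ give a part of norm at most $n/2+n/128$.
- The term $\rho\mathbf 1$ in each of the $m$ moving columns gives a part of norm $\rho\sqrt{nm}<n/16$.
- The registers give a part of norm at most $\sqrt{\nu m}<n/128$.
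- The entries $\pm A_{j,a}$ give a part with at most two nonzero entries in each row and one in each column. Its norm is at most $\sqrt2(n/6+1/2)<n/4$.

Hence $\|P\|<7n/8$. All singular values of $F$ equal $R$, and $|R-\rho n|<16\rho<n/8$. This proves property 2.

Finally, as $M\to\infty$ we have $\Gamma\ge MR^2+O(1)$ and $\varepsilon=\frac12MhL^2+O(1)$. The lower limit of $\Gamma/\varepsilon$ is at least $2h>n/9$, which gives property 3 for large $M$. □

Both theorems carry over to every smooth CF with compact level sets.

**Theorem 3.4.** *Let $n\ge36$ and let $f:\mathbb R^n\to\mathbb R$ be $C^1$ with compact level sets $\{x:f(x)\le c\}$. There is a point $z$ with $\nabla f(z)\ne0$ such that, for every sufficiently small $\delta>0$, GRNMA on the grid $z+\delta\mathbb Z^n$ stalls for at least $2^{\lfloor n/36\rfloor}$ iterations from some nondegenerate initial simplex.*

*If $n$, $\rho$, and $k$ are as in Theorem 3.3, the same holds (for a possibly different $z$) with $2^k$ iterations and with the singular values of the side matrix in $[(\rho-1)n\delta,(\rho+1)n\delta]$.*

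**Proof:** Let $-w^Tx$ be the linear CF of Theorem 3.2 or 3.3. Fix $c>\min f$. For $\gamma>0$ let $z$ minimize $f(x)+\gamma w^Tx$ over the compact set $\{f\le c\}$. If $\gamma$ is small, then $f(z)<c$. So $z$ is an interior point and $\nabla f(z)=-\gamma w\ne0$.

The map $x\mapsto z+\delta x$ commutes with reflection and with rounding to the respective grids. The stall of the linear CF involves finitely many points $x$, and for each of them

$$\frac{f(z+\delta x)-f(z)}{\gamma\delta}\to-w^Tx\qquad(\delta\to0).$$

The inequalities (1.1) are strict. For small $\delta$ the image of the stall is therefore a stall for $f$. □

In particular, the theorem applies to $f(x)=x^Tx$.

## 4. A condition that excludes long stalls

For numbers $\eta^1,\dots,\eta^{n+1}$, let $Q$ be the sum of their squared deviations from their mean. If $\bar\eta$ is the mean of the first $n$ of them, then

$$Q=\sum_{i=1}^n(\eta^i-\bar\eta)^2+\frac n{n+1}(\eta^{n+1}-\bar\eta)^2. \tag{4.1}$$

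An exact reflection therefore preserves $Q$. We combine this with the decrease of the sum of the vertex values, a measure of progress also used in [4, 8].

**Theorem 4.1.** *Let $f$ be linear, and suppose that $\Gamma>0$ and $\Gamma\ge8n\varepsilon$. Then one of the first $2n^2+1$ iterations of Algorithm 1 has $f^r<f^1$, and all iterations before the first such one accept the reflection point. Without rounding, the same holds whenever $\Gamma>0$.*

**Proof:** Subtract a constant from $f$ so that initially $f^1=0$. Let $Q$ refer to the CF values at the vertices. Initially their sum is at most $n\Gamma$, and $Q\ge\Gamma^2/2$. Let $y_i$ be the value of $f^{n+1}-f(x^{cb})$ in iteration $i$. In that iteration

$$f^r=f(x^{cb})-y_i+\delta_i,\qquad|\delta_i|\le\varepsilon.$$

Suppose that iterations $1,\dots,t$, where $t\ge0$, all took step 3 and had $y_i\ge\Gamma/(2n)\ge4\varepsilon$. Iteration $i$ lowered the sum of the values by $2y_i-\delta_i\ge y_i$, and this sum is still nonnegative. Hence

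$$\sum_{i\le t}y_i\le n\Gamma\qquad\text{and}\qquad t\le2n^2. \tag{4.2}$$

By (4.1), iteration $i$ changed $Q$ by $\frac n{n+1}\big((y_i-\delta_i)^2-y_i^2\big)\ge-2\varepsilon y_i$. At the start of iteration $t+1$ we therefore have $Q\ge\Gamma^2/2-2n\varepsilon\Gamma\ge\Gamma^2/4$. On the other hand,

$$Q\le\sum_{j\le n}(f^{n+1}-f^j)^2\le\Big(\sum_{j\le n}(f^{n+1}-f^j)\Big)^2=(ny_{t+1})^2.$$

So $y_{t+1}\ge\Gamma/(2n)$, and $f^r<f(x^{cb})\le f^n$. Either iteration $t+1$ has $f^r<f^1$, or the supposition holds for $t+1$. By (4.2) the first case must occur for some $t\le2n^2$. Without rounding, take $\varepsilon=0$. □

Theorem 3.3 with $\rho=2$ gives exponential stalls with $\Gamma\ge n\varepsilon/9$. For large $n$ the condition of Theorem 4.1 is therefore sharp up to a factor of 72.

The condition can be expressed through the parameter $\lambda$. Among $n$ orthogonal sides of length at least $\lambda n^{1/2}\|\Delta\|/2$, one changes a nonconstant linear CF by at least $\lambda\|w\|\|\Delta\|/2\ge\lambda\varepsilon$. After its endpoint is rounded, $\Gamma\ge(\lambda-1)\varepsilon$. Thus Theorem 4.1 applies to every freshly reshaped simplex if $\lambda\ge8n+1$.

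## 5. Predicting a stall

The counter of Lemma 3.1 can serve as a clock for an arbitrary computation in polynomial space.

**Theorem 5.1.** *The following problem is PSPACE-complete. Given $n$, a linear CF with integer coefficients, a nondegenerate simplex in $\mathbb Z^n$, and an integer $t$ in binary, decide whether the first $t$ iterations of GRNMA on the grid $\mathbb Z^n$ are idle.*

**Proof:** *Membership.* Apply (4.1) to one coordinate of the vertices. A rounded reflection changes $\sqrt Q$ by at most $1/2$. Consecutive simplices share a vertex, so during $t$ idle iterations the coordinates are bounded by a polynomial in $t$ and the initial coordinates. Direct simulation needs only polynomial space.

*Programs.* For hardness, consider a list of instructions on bits $\beta_1,\dots,\beta_K$ with given initial values. The instructions are numbered $g=1,2,\dots$ and have the form

$$\text{if }\beta_c=\zeta\text{ then }\beta_i:=\zeta',\qquad c\ne i,\quad\zeta,\zeta'\in\{0,1\}. \tag{5.1}$$

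We call $i$ the *target*. The list is executed in an endless loop. An instruction *fires* when it changes its target bit.

Deciding whether a marked instruction ever fires is PSPACE-hard. Indeed, a constant bit provides unconditional assignments, and copies and NAND gates then take at most three instructions each. One pass can therefore perform a step of a polynomial-space Turing machine, and the marked instruction can set a flag upon acceptance. If it ever fires, it does so in the first $2^K$ passes.

We may assume that every bit is the target of an odd number of instructions. To arrange this, include two bits that stay 0, and add instructions conditioned on one of them being 1.

*The word.* Bit $i$ receives a label $B_i$, which is always in one of the following *modes*:

- the inner modes $(i,0,0)$ and $(i,0,1)$;
- the outer modes $(i,g,0)$, $(i,g,1)$, and $(i,g,*)$, for each instruction $g$ with target $i$.

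It starts in mode $(i,0,\beta_i)$. Let $g^+$ be the first instruction after $g$ with target $i$, or 0 if there is none. Every move of $B_i$ changes its mode. From $(i,g,\beta)$ with $\beta\in\{0,1\}$, it passes to $(i,g,*)$ if $g\ge1$ and instruction $g$ fires, and otherwise to $(i,g^+,\beta)$. From $(i,g,*)$ it passes to $(i,g^+,\zeta')$, where $\zeta'$ is the value assigned by $g$.

Let $N$ be one more than twice the total number of modes, and add labels $y_1,\dots,y_N$. In every round (3.1), insert an *inner sweep* $y_1\cdots y_N$ after $p_0$ and an *outer sweep* $y_N\cdots y_1$ at the end. The place between $y_s$ and $y_{s+1}$ in a sweep is called *gap* $s$.

Assign distinct even gaps to the modes, so that the outer sweep meets the outer modes in the order of their instructions and meets $(i,g,*)$ after $(i,g,0)$ and $(i,g,1)$. The label $B_i$ moves when the gap of its current mode is reached, in the inner sweep for an inner mode and in the outer sweep for an outer mode. Thus $B_i$ moves once in every inner sweep, and every outer sweep performs one pass of the program. Adjacent letters of the word still differ.

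*The signals.* In each round $B_c$ makes a fixed even number of moves, plus one for every change of $\beta_c$. At the moves belonging to instruction $g$ of the form (5.1), the parity $\sigma(B_c)$ therefore differs from $\beta_c$ by a known constant modulo 2. So one of the functions $\sigma(B_c)$ and $1-\sigma(B_c)$, call it $\ell_g$, indicates at these moves whether the condition of $g$ holds.

A mode $o$ has at most one predecessor from which it is entered conditionally. The mode $(i,g,*)$ is entered from $(i,g,1-\zeta')$ when $\ell_g=1$, and $(i,g^+,1-\zeta')$ is entered from it when $1-\ell_g=1$. All other transitions are unconditional.

Put $\chi_s=\sigma(y_s)-\sigma(y_{s+1})$. Let $X_o$ be the sum of $\chi_s$ over the gaps of $o$ and of its unconditional predecessors. If $o$ has a conditional predecessor, let $Y_o$ be $\chi_s$ for the gap of that predecessor, and let $Z_o\in\{\ell_g,1-\ell_g\}$ be the condition. Otherwise let $Y_o=Z_o=0$. Keep the signals $D_i$ and $U_i$, and add the signals

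$$\phi_o=(6X_o+4Y_o+2Z_o)/11.$$

At a move of $p_l$, $q_l$, or $u_l$, all $\chi_s$ vanish. At a move of a label $y$, at most one $\chi_s$ with even $s$ is nonzero, and it equals $1/2$. In both cases $0\le\phi_o\le5/11$. At a move in gap $s$ we have $\chi_s=1$, and the others vanish. Then $6/11\le\phi_o\le8/11$ if the move leaves or enters $o$, and $0\le\phi_o\le4/11$ otherwise. So (S1) holds with $\mu=1/22$, and $\phi_o$ reads 1 exactly at the moves that leave or enter $o$.

*The registers.* Start the $\phi_o$ register of a label at 1 if the label is in mode $o$, and at 0 otherwise. The readings just found preserve this description. Each new label reads $D_i$ as $T_i+T_i'$ at its single move in the inner sweep, and as $2T_i$ in the outer sweep. It always reads $U_i$ as 0. Starting these registers at 0 gives (S2), as in Lemma 3.1. The readings of $D_i$ and $U_i$ by the old labels are unchanged.

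*The due times.* Put $\pi(s)=\frac18+\frac s{4(N+1)}$. In round $T$, give $y_s$ the time $T-1+\pi(s)$ in the inner sweep and $T-\pi(s)$ in the outer sweep. For a move in gap $s$ use the same formulas with $s+\frac12$ in place of $s$. These values of $\pi$ lie strictly between $1/8$ and $3/8$, so the times still increase along the word.

If $o$ has gap $s$, give $\phi_o$ the weight $\pi(s+\frac12)$ for an inner mode and $-\pi(s+\frac12)$ for an outer mode. At a move of a new label, the signals $D_i$ and $U_i$ contribute $2T-1$ to the weighted sum in the inner sweep and $2T$ in the outer sweep. For $y_s$ nothing is added. For $B_i$ the weights of the old and new modes are added. In every case the result is the time of the move plus the time of the label's next move, where moves of round $2^k$ are again fictitious. So (S3) holds as before, and all due times are below $2^k$.

*The reduction.* Let $o^*=(i,g,*)$ belong to the marked instruction, and change the weight of $\phi_{o^*}$ to $-1$. If $o^*$ is entered, end the word at the first step that enters it. Earlier steps read $\phi_{o^*}$ as 0, so we still have a schedule. If this last step occurs in round $T$, its new due time is $T-1$, which is smaller than the old one. The corresponding iteration has $f^r>f^{n+1}$ and is not idle.

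Take $t=2^K(4K+4+3N)$ and $k=\lceil\log_2(t+1)\rceil$. The first $2^K$ rounds have at most $t$ steps in total, while the uncut word has more than $t$ steps. Take $n=44m+4\nu$. Since $\alpha_j\in\{0,\frac1{11},\frac13,1\}$ and $m\ge3$, all $S_j$ are nonzero, and Lemmas 2.2 and 2.3 apply.

The resulting simplex and CF depend only on the signals, the weights, the initial values, and the bound $2^k$ on the due times. They can be computed in polynomial time, and the CF can be scaled to have integer coefficients. The first $t$ iterations are idle if and only if the marked instruction never fires. □

## 6. Conclusion

Rounding to a grid makes the NM phase finite on compact level sets, but it can also make that phase exponentially long. On a linear CF an exact reflection improves the best vertex after at most $2n^2$ others. With rounding, the wait can be exponential in $n$, even for a nearly orthogonal simplex. For suitable initial data the same delay occurs on every $C^1$ function with compact level sets. Hence stronger smoothness or convexity assumptions cannot give GRNMA a subexponential bound on the length of a stall that holds for all grids and all well-shaped initial simplices.

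These are worst-case results, and they are consistent with the convergence theorem and the numerical experience in [3]. The initial simplices are specially constructed, and the gradient direction is prescribed with high precision. We have not shown that such stalls arise from the default initialization of [3]. A limit on the number of consecutive idle iterations would interrupt them and would need no information beyond the ordering of CF values.

One quantitative question remains open. On $\mathbb Z^n$, Theorem 3.3 gives superpolynomial stalls on linear CFs for nearly orthogonal simplices with sides of order $n^{\alpha}$, for every $1<\alpha<3/2$. Theorem 4.1 excludes them when the sides are a sufficiently large multiple of $n^2$. We do not know the critical exponent.
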